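# Lagrange Multipliers and $L^p$ Spectral Estimation with Operator Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier theorem and solution formula of Limber and Goodrich are extended from scalar $L^p$ spaces to matrix- and operator-valued ones, $1<p<\infty$, whose order is not a lattice order. We assume finitely many linear constraints, bounds $\alpha<\beta$ in $L^p$, and a feasible point strictly between the bounds. All such problems on $[\alpha,\beta]$ have multipliers in the dual space $L^q$ if and only if a condition number $\kappa$ of $\beta-\alpha$ is finite. The best constant in the multiplier estimate for general convex objectives is $((\kappa^{q/2}+\kappa^{-q/2})/2)^{1/q}$. When the trace is finite, measurable multipliers always exist. For multichannel spectra with bounded $\alpha,\beta$, and with at least half of the eigenvalues of $\beta-\alpha$ bounded away from zero, $L^r$ multipliers, $1\le r<\infty$, exist for all strictly feasible covariance data of all orders if and only if $(\beta-\alpha)^{-1}\in L^{r/2}$.

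**Key Words.** Lagrange multipliers, quasi interiors, operator bounds, noncommutative $L^p$ spaces, multichannel spectral estimation.

## 1. Introduction

Two estimation problems lie behind this paper. Fix $1<p<\infty$, and let $q$ be the conjugate exponent. The spectral density of a stationary process with $m$ channels takes values in the Hermitian $m\times m$ matrices. Given finitely many covariances and two bounds in the semidefinite order, the multichannel minimum norm problem is

$$\inf\Big\{\frac1p\int\operatorname{tr}|x|^p\,dt:\ \int x(t)\exp(ikt)\,dt=b_k\ (|k|\le L),\ \alpha\le x\le\beta\text{ a.e.}\Big\}.\tag{1}$$

The second problem contains the first. For a von Neumann algebra $\mathcal M$ with a trace $\tau$ and a continuous linear map $A:L^p(\mathcal M,\tau)\to\mathbb R^n$, it is

$$\inf\{(1/p)\|x\|_p^p:\ Ax=b,\ \alpha\le x\le\beta\}.\tag{2}$$

Limber and Goodrich (Ref. 1) treated the scalar case, building on Refs. 2–3 and the duality theory of Borwein and Lewis (Ref. 4). They assume only that some feasible function lies strictly between the bounds. The solution is then the unique feasible truncation
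$$\alpha\vee(\operatorname{sign}(a)|a|^{q-1})\wedge\beta,\qquad a=A^*\lambda,$$
and bounds in $L^p$ have Lagrange multipliers in $L^q$ (Ref. 1, Theorems 6.1 and 5.2).

Later work allows other integral objectives (Ref. 5), dispenses with the constraint qualification by passing to faces (Refs. 6–7), and studies the necessity of strict feasibility (Ref. 8). The pointwise bounds there are scalar. General cone constraints are treated in Ref. 9, and matrix-valued moment problems under positivity alone in Ref. 10.

The multipliers of Ref. 1 are the negative and positive parts of a normal vector to the strip. This uses the lattice order in an essential way, and Hermitian matrices do not form a lattice (Ref. 11). Slater's condition is no substitute, since the positive cone of an infinite-dimensional $L^p$ space has empty interior.

We determine exactly when the theorem survives. Let $\alpha<\beta$ belong to $L^p$, and let $\kappa$ be the condition number of $\beta-\alpha$ given in Definition 3.1. For matrix functions, $\kappa$ is the essential supremum of the usual condition number. We prove the following.

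- Every strictly feasible problem (2) on $[\alpha,\beta]$ has multipliers in $L^q$ if and only if $\kappa<\infty$ (Theorem 6.1).
- For general convex objectives, we find the best constant in the multiplier estimate for each strip. Whatever the value of $\kappa$, approximate multipliers exist, and exact measurable ones exist if the trace is finite (Theorem 5.1).
- For bounded matrix functions $\alpha,\beta$, we find the exact condition for multipliers in $L^r$ under all bounded constraint functions. If at least half of the eigenvalues of $\beta-\alpha$ stay away from zero, the condition is necessary even for covariance data (Theorem 6.2).

For scalar functions, $\kappa=1$, and we recover the $L^p$ results of Ref. 1.

Several ingredients are known. Lemma 2.1 is the optimality condition for a quantum test (Ref. 12) after a congruence. For single matrices, the expressions in (5) belong to the theory of minimal upper bounds (Refs. 13–14). Square-root losses are familiar from error bounds for matrix inequalities (Ref. 15). To our knowledge, the existence criteria and the sharp constant are new.

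Sections 2 and 3 concern the geometry of the strip. Sections 4 and 5 introduce the linear constraints and produce multipliers. Section 6 treats (1) and (2), and ends with special cases, including extended-valued bounds.

## 2. Quasi Interior of an Operator Strip

**2.1. Definitions and Equivalences.** Let $\mathcal M\ne\{0\}$ be a von Neumann algebra with a faithful normal semifinite trace $\tau$. For problem (1), $\mathcal M$ consists of the bounded measurable matrix functions, and $\tau=\int\operatorname{tr}$.

Let $L^0$ be the $*$-algebra of $\tau$-measurable operators, and put $\|x\|_r=\tau(|x|^r)^{1/r}$. We write $L^r$ for the real space of self-adjoint elements of finite norm, and $\langle x,y\rangle=\tau(xy)$. The notation $x<y$ means that $y-x$ is positive and injective.

The space $L^p$ is reflexive with dual $L^q$, and their positive cones are dual to each other. The function $\|x\|_p^p/p$ is strictly convex with gradient
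$$J(x)=\operatorname{sign}(x)|x|^{p-1}.$$
We use Hölder's inequality and the following standard facts (Refs. 16–17).

**(F1)** If $x,y\ge0$ lie in spaces with conjugate exponents, then $\tau(xy)\ge0$, with equality only if $xy=0$.

**(F2)** A positive injective element of $L^0$ can be cancelled on either side of an equation. If $\tau(1)<\infty$, it is invertible in $L^0$.

**(F3)** For $e\ge0$, the elements $0\le x\le e$ are those of the form $e^{1/2}ue^{1/2}$, with $u\in\mathcal M$ and $0\le u\le1$. The square root preserves order.

**(F4)** Let $H=Z_2-Z_1$ with $Z_1,Z_2\ge0$. Then $(Z_1,Z_2)=(H_-,H_+)$ if and only if $Z_1Z_2=0$. For $Z_i\in L^1$, this is also equivalent to $\tau(Z_1+Z_2)=\|H\|_1$.

Unless stated otherwise, $\alpha<\beta$ are fixed in $L^p$, and
$$e=\beta-\alpha,\qquad C=\{x\in L^p:\alpha\le x\le\beta\}.$$
For $x\in C$ and $h\in L^q$, we write
$$x=\alpha+e^{1/2}ue^{1/2},\quad 0\le u\le1,\qquad H=e^{1/2}he^{1/2}\in L^1.$$
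We call $h$ *normal* at $x$ if $\langle h,y-x\rangle\le0$ for all $y\in C$. The quasi interior $\operatorname{qi}(C)$ consists of the points at which only $0$ is normal.

**Lemma 2.1.** The element $h$ is normal at $x$ if and only if
$$H_-u=0,\qquad H_+(1-u)=0.\tag{3}$$

**Proof.** By (F3), normality means that $u$ maximizes $\tau(Hv)$ over $0\le v\le1$. We have
$$\tau(H_+)-\tau(Hv)=\tau(H_+(1-v))+\tau(H_-v)\ge0,$$
with equality for $v=1_{(0,\infty)}(H)$. Now apply (F1). □

In particular, every $h\in L^q$ is normal at some point of $C$.

**Theorem 2.1.** $\operatorname{qi}(C)=\{x\in L^p:\alpha<x<\beta\}$.

**Proof.** Let $\alpha<x<\beta$, let $h$ be normal at $x$, and put $R=1_{(-\infty,0)}(H)$. By (3),
$$(x-\alpha)he^{1/2}R=e^{1/2}uHR=-e^{1/2}uH_-=0.$$
Cancelling $x-\alpha$ gives $he^{1/2}R=0$, so $H_-=0$. The same argument with $\beta-x$ gives $H_+=0$. Hence $h=0$.

Conversely, if $x-\alpha$ is not injective, its kernel projection dominates a nonzero projection $P$ of finite trace. Then $-P$ is normal at $x$. The case of $\beta-x$ is symmetric. □

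**Definition 2.1.** A *splitting* of $h\in L^q$ at $x\in C$ is a pair of positive elements $z_1,z_2\in L^0$ such that
$$z_2-z_1=h,\qquad z_1(x-\alpha)=0,\qquad z_2(\beta-x)=0.\tag{4}$$

**Lemma 2.2.** A positive pair $(z_1,z_2)$ splits $h$ at $x$ if and only if $h$ is normal at $x$ and
$$e^{1/2}z_1e^{1/2}=H_-,\qquad e^{1/2}z_2e^{1/2}=H_+.\tag{5}$$
Thus there is at most one splitting. If $\tau(1)<\infty$, every normal has one. The sum $z=z_1+z_2$ satisfies
$$zez=heh,\qquad e^{1/2}z=(2u-1)e^{1/2}h.\tag{6}$$

**Proof.** Put $Z_i=e^{1/2}z_ie^{1/2}$. By (F2), condition (4) is equivalent to
$$Z_2-Z_1=H,\qquad Z_1u=0,\qquad Z_2(1-u)=0.$$
These equations give $Z_1Z_2=Z_1uZ_2=0$. So (5) follows from (F4), and then (3) holds. Conversely, (3) and (5) give these equations.

Uniqueness, and existence for a finite trace, follow from (F2). Finally, (6) follows by cancellation from $|H|^2=H^2$ and $|H|=(2u-1)H$. □

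We write $z(h)$ for the solution in $L^0$, when there is one, of
$$e^{1/2}ze^{1/2}=|H|.\tag{7}$$
At any point where $h$ is normal, its splitting is then $z_1=(z(h)-h)/2$, $z_2=(z(h)+h)/2$.

**2.2. Examples.** For scalar functions, (5) gives $z_1=h_-$ and $z_2=h_+$, as in Ref. 1. The width $e$ plays no part.

For matrices, the width matters. If $0<\epsilon\le\lambda$ and
$$e=\begin{pmatrix}\lambda&0\\0&\epsilon\end{pmatrix},\quad h=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\text{then}\qquad z(h)=\begin{pmatrix}\sqrt{\epsilon/\lambda}&0\\0&\sqrt{\lambda/\epsilon}\end{pmatrix}.\tag{8}$$
The next section shows that this example is extremal.

## 3. Condition Number of a Strip

**Definition 3.1.** The condition number of $C$ is
$$\kappa=\sup\{\lambda/\epsilon:\ \lambda,\epsilon>0,\ 1_{[\lambda,\infty)}(e)\,\mathcal M\,1_{(0,\epsilon]}(e)\ne\{0\}\}\in[1,\infty].$$
For $k\ge1$, put
$$\gamma_q(k)=\Big(\frac{k^{q/2}+k^{-q/2}}2\Big)^{1/q}.$$

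For projections $P,Q$, we have $P\mathcal MQ\ne\{0\}$ exactly when their central supports are not orthogonal. Hence $\kappa=1$ if $\mathcal M$ is commutative. For matrix functions,
$$\kappa=\operatorname*{ess\,sup}_t\kappa(t),\qquad \kappa(t)=\lambda_{\max}(e(t))/\lambda_{\min}(e(t)).$$
Finiteness of $\kappa$ does not require $e$ to be bounded, or bounded away from zero.

We need the Araki–Lieb–Thirring inequality, in the form proved in Ref. 18:
$$\tau\big((X^{1/2}YX^{1/2})^q\big)\le\tau(X^{q/2}Y^qX^{q/2}),\qquad 0\le X,Y\in\mathcal M,\quad q\ge1.\tag{9}$$

**Lemma 3.1.** Suppose that $c\le e\le kc$ for scalars $c>0$ and $k\ge1$. Then, for all $h\in L^q$,
$$k^{-1/2}|h|\le z(h)\le k^{1/2}|h|,\qquad \|z(h)\|_q\le\gamma_q(k)\|h\|_q.\tag{10}$$

**Proof.** The trace is finite, since $e\in L^p$ and $e\ge c$. Put $z=e^{-1/2}|H|e^{-1/2}$. By (6),
$$cz^2\le zez=heh\le kch^2.$$
Likewise, $h^2\le kz^2$. Taking square roots gives the order inequalities.

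For the norm inequality, first let $h$ be bounded and invertible. The identity $|H|H^{-1}|H|=H$ gives $zh^{-1}z=h$. Set
$$V=\operatorname{sign}(h),\qquad Y=|h|^{-1/2}z|h|^{-1/2}.$$
Then $YVY=V$, that is, $VYV=Y^{-1}$. The unitary $V$ commutes with $|h|$, so
$$\tau(|h|^qY^q)=\tau(|h|^qY^{-q}).$$
Also, $k^{-1/2}\le Y\le k^{1/2}$. By (9),
$$\tau(z^q)\le\tau(|h|^qY^q)=\tau\Big(|h|^q\,\frac{Y^q+Y^{-q}}2\Big)\le\gamma_q(k)^q\,\tau(|h|^q).$$

For general $h$, functional calculus gives bounded invertible $h_j\to h$ in $L^q$. A subsequence of $z(h_j)$ converges weakly to some $z'$, and
$$\|z'\|_q\le\gamma_q(k)\|h\|_q,\qquad z'\ge\pm h,\qquad \langle z',e\rangle=\lim\|e^{1/2}h_je^{1/2}\|_1=\|H\|_1.$$
Applying (F4) to $e^{1/2}(z'\mp h)e^{1/2}/2$ shows that $z'=z$. □

**Theorem 3.1.**

(a) If $\kappa<\infty$, then $z(h)$ exists in $L^q$ for all $h\in L^q$, and (10) holds with $k=\kappa$. For every such strip, $\gamma_q(\kappa)$ is the best constant.

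(b) If $\kappa=\infty$, there is an $h\in L^q$ for which (7) has no solution in $L^q$. It can be chosen so that $hR=0$ for some nonzero projection $R$ commuting with $e$.

**Proof.** Fix $\rho>1$. For $i\in\mathbb Z$, let $E_i=1_{[\rho^i,\rho^{i+1})}(e)$, and let $S_i$ be its central support. The $E_i$ have finite trace and sum to $1$. Call $i$ and $l$ *linked* if $S_iS_l\ne0$, and let $D$ be the supremum of $i-l$ over linked pairs. Definition 3.1 gives
$$\rho^{D-1}\le\kappa\le\rho^{D+1}.\tag{11}$$

*Upper bound.* Let $\kappa<\infty$. We cut by central projections, as is done in computing norms of inner derivations (Ref. 19). Put
$$F_i=S_i\Big(1-\bigvee_{l<i}S_l\Big).$$
These central projections are orthogonal. Since $S_jS_l=0$ for $|j-l|>D$, we have $S_j\le F_{j-D}+\dots+F_j$. Hence $\sum F_i=1$.

Moreover, $F_iE_l=0$ unless $i\le l\le i+D$. Therefore,
$$\rho^iF_i\le eF_i\le\rho^{i+D+1}F_i.$$
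Apply Lemma 3.1 in each $F_i\mathcal M$ and add the results. By (11), we obtain $z(h)\in L^q$ and (10) with $k=\rho^2\kappa$. Since $z(h)$ does not depend on $\rho$, we may let $\rho\downarrow1$.

*Lower bound.* Let $i>l$. Let $P\le E_i$ and $Q\le E_l$ be projections commuting with $e$, and suppose that $0\ne w\in P\mathcal MQ$. Put
$$h=w+w^*,\qquad W=e^{1/2}we^{1/2}.$$
Then $\|h\|_q^q=2\|w\|_q^q$ and $\|W\|_q\ge\rho^{(i+l)/2}\|w\|_q$. Also, $|H|=|W|+|W^*|$, where $|W|\in Q\mathcal MQ$ and $|W^*|\in P\mathcal MP$.

Since $e$ is boundedly invertible on the range of $P+Q$, the element $z(h)$ exists. It consists of two orthogonal blocks, of norms at least $\rho^{-l-1}\|W\|_q$ and $\rho^{-i-1}\|W\|_q$. Thus
$$\|z(h)\|_q\ge\rho^{-1}\gamma_q(\rho^{i-l})\|h\|_q.\tag{12}$$
If $1<\kappa<\infty$, take a linked pair with $i-l=D$, put $P=E_i$ and $Q=E_l$, and let $\rho\downarrow1$. By (11), the constant $\gamma_q(\kappa)$ cannot be lowered. If $\kappa=1$, then $z(h)=|h|$. This proves (a).

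*Infinite condition number.* Take $\rho=2$. There are linked pairs $(i_j,l_j)$ with $i_j-l_j\to\infty$. We claim that they can be chosen together with projections $P_j\le E_{i_j}$ and $Q_j\le E_{l_j}$ that commute with $e$, are all mutually orthogonal, and satisfy $P_j\mathcal MQ_j\ne\{0\}$.

After passing to a subsequence, each of the two index sequences is constant or tends to infinity in modulus. If neither is constant, thin the sequence until all the indices are distinct, and take $P_j=E_{i_j}$, $Q_j=E_{l_j}$.

If one is constant, call the other $(k_j)$, and take its terms distinct. By Ramsey's theorem, we may assume that the $k_j$ are pairwise linked or pairwise unlinked. In the first case, we form disjoint pairs among them with differences tending to infinity, and return to the preceding situation. In the second case, the $S_{k_j}$ are orthogonal, and we take
$$P_j=S_{k_j}E_{i_j},\qquad Q_j=S_{k_j}E_{l_j}.$$
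This proves the claim.

Put $R_j=P_j+Q_j$. By (12), after further thinning and scaling, there are self-adjoint $h_j\in R_j\mathcal MR_j$ with
$$\|h_j\|_q\le2^{-j},\qquad\|z(h_j)\|_q\ge j.$$
Let $h=\sum_{j\ge2}h_j$ and $R=R_1$. Each $R_j$ commutes with $e$ and $H$. If $z\in L^q$ solved (7), we would have $R_jzR_j=z(h_j)$ for all $j\ge2$. Then $\|z\|_q\ge j$ for all $j$, which is impossible. □

## 4. Duality Theory

Write $(Ax)_i=\langle\phi_i,x\rangle$ with $\phi_1,\dots,\phi_n\in L^q$, and let $\Phi$ be their span. For convex $f:L^p\to(-\infty,+\infty]$, consider

$$\text{(P)}\quad\mu=\inf\{f(x):Ax=b,\ x\in C\}.$$

The problem is *strictly feasible* if

$$\text{(CQ)}\quad\text{there is an }\hat x\text{ with }A\hat x=b\text{ and }\alpha<\hat x<\beta.$$

By Theorem 2.1, this is the quasi interior qualification of Ref. 1. The next lemma is the argument of Ref. 4.

**Lemma 4.1.** Assume (CQ), let $f$ be finite and continuous at $\hat x$, and let $x_0$ solve (P). Then there are $a\in\Phi$ and $g\in\partial f(x_0)$ such that $a-g$ is normal at $x_0$.

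**Proof.** We have $b\in\operatorname{ri}A(C)$. Otherwise, some linear functional would be nonconstant on $A(C)$ and maximal at $b$, which would give a nonzero normal at $\hat x$.

Since $f$ is continuous at a feasible point, the subdifferential sum rule (Ref. 20) gives $g\in\partial f(x_0)$ with $\langle g,x-x_0\rangle\ge0$ for all feasible $x$. The convex function
$$v(b')=\inf\{\langle g,x-x_0\rangle:x\in C,\ Ax=b'\}$$
vanishes at the relative interior point $b$ of its domain. It therefore has a subgradient $\lambda$ there. With $a=A^*\lambda$, we get $\langle g,x-x_0\rangle\ge\langle a,x-x_0\rangle$ for all $x\in C$. □

When $\kappa=\infty$, a normal can still be split approximately in $L^q$.

**Lemma 4.2.** Let $h$ be normal at $x$, and let $s>0$. There are positive $z_1,z_2\in L^q$ with $z_2-z_1=h$ such that
$$\|z_1+z_2\|_q\le(1+s)\|h\|_q,\qquad \langle z_1,x-\alpha\rangle+\langle z_2,\beta-x\rangle\le\frac{\|e\|_p\|h\|_q}{2s}.$$

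**Proof.** We may assume that $\|h\|_q=1$. For positive $c\in L^p$, put
$$\psi(c)=\max\{\langle h,y\rangle:-c\le y\le c\}=\|c^{1/2}hc^{1/2}\|_1.$$
This function is concave, increasing, and positively homogeneous.

Let $d\ge0$. The polar decomposition of the column with entries $e^{1/2},d^{1/2}$ gives contractions $w_1,w_2\in\mathcal M$ with
$$(e+d)^{1/2}=w_1e^{1/2}+w_2d^{1/2}=e^{1/2}w_1^*+d^{1/2}w_2^*.$$
By Hölder's inequality,
$$\psi(e+d)\le\psi(e)+2\|e\|_p^{1/2}\|d\|_p^{1/2}+\|d\|_p\le\psi(e)+\|e\|_p/s+(1+s)\|d\|_p.$$
Since $d\le d_+$, the inequality between the outer terms holds for all $d\ge-e$.

The last expression is convex and continuous on $L^p$. By the Hahn–Banach theorem, it has a continuous affine minorant $c_0+\langle z,d\rangle$ that majorizes $\psi(e+d)$ for $d\ge-e$. Hence
$$\|z\|_q\le1+s,\qquad c_0\le\psi(e)+\|e\|_p/s,$$
and
$$\psi(c)\le c_0-\langle z,e\rangle+\langle z,c\rangle,\qquad c\ge0.$$
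By homogeneity, $\langle z,e\rangle\le c_0$ and $\langle z,c\rangle\ge\psi(c)\ge|\langle h,c\rangle|$. So $z\ge\pm h$.

Put $z_1=(z-h)/2$ and $z_2=(z+h)/2$. Since $\langle h,x-\alpha\rangle=\tau(H_+)$,
$$\langle z_1,x-\alpha\rangle+\langle z_2,\beta-x\rangle=\tfrac12\big(\langle z,e\rangle-\|H\|_1\big).\tag{13}$$
The right side is at most $\|e\|_p/(2s)$. □

## 5. Lagrange Multipliers

As in Ref. 1, a *Lagrange multiplier* for (P) is a positive pair $z_1,z_2\in L^q$ such that
$$\mu=\inf\{f(x)+\tau(z_1(\alpha-x)+z_2(x-\beta)):Ax=b\}.\tag{14}$$
To allow other integrability classes, we define a *multiplier pair* at a solution $x_0$ to be a splitting at $x_0$ of some $h=a-g$, with $a\in\Phi$ and $g\in\partial f(x_0)$.

For a multiplier pair, (4) gives
$$z_1(\alpha-x)+z_2(x-\beta)=h(x-x_0),$$
which is integrable for all $x\in L^p$. Its trace is $-\langle g,x-x_0\rangle$ when $Ax=b$. So every multiplier pair satisfies (14).

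Conversely, let $f=\|\cdot\|_p^p/p$, and let $(z_1,z_2)$ be a Lagrange multiplier. Taking $x=x_0$ in (14) and using (F1) gives the last two equations of (4). Thus $x_0$ attains the infimum in (14), and $J(x_0)+z_2-z_1\in\Phi$. For problem (2), the Lagrange multipliers are therefore exactly the multiplier pairs in $L^q$.

**Theorem 5.1.** Assume (CQ), let $f$ be convex and finite and continuous at $\hat x$, and let $x_0$ solve (P). Let $h=a-g$ be given by Lemma 4.1.

(a) If $\tau(1)<\infty$, then a multiplier pair is given by
$$z_1=e^{-1/2}H_-e^{-1/2},\qquad z_2=e^{-1/2}H_+e^{-1/2}.\tag{15}$$

(b) If $\kappa<\infty$, then $h$ has a splitting at $x_0$ that is a Lagrange multiplier, and
$$z_1+z_2\le\sqrt\kappa\,|h|,\qquad\|z_1+z_2\|_q\le\gamma_q(\kappa)\|h\|_q.$$
For each strip, $\gamma_q(\kappa)$ is the least constant valid for all such problems.

(c) For any $\kappa$ and any $s>0$, there is a positive pair in $L^q$ with $\|z_1+z_2\|_q\le(1+s)\|h\|_q$ for which the infimum in (14) is at least $\mu-\|e\|_p\|h\|_q/(2s)$.

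**Proof.** Part (a) is Lemma 2.2, and the estimates in (b) are Theorem 3.1(a). The constant is optimal because every $h\in L^q$ occurs, with $f=-\langle h,\cdot\rangle$ and $A=0$.

For (c), take the pair from Lemma 4.2. When $Ax=b$, the expression minimized in (14) equals
$$f(x)-\langle g,x-x_0\rangle-\langle z_1,x_0-\alpha\rangle-\langle z_2,\beta-x_0\rangle.$$
The first two terms together are at least $\mu$. □

The order $1/s$ in (c) cannot be improved uniformly over strips. In (8), take $\lambda=1$, $f=-\langle h,\cdot\rangle$, and $A=0$. A finite infimum in (14) forces $z_2-z_1=h$. Then $z=z_1+z_2\ge\pm h$, so the diagonal entries of $z$ have product at least $1$. By (13), the gap is at least $1/(2\|z\|_q)-\sqrt\epsilon$, and $\epsilon$ is arbitrarily small.

## 6. Minimum Norm Problems with Operator Bounds

For $a\in L^q$, let $T(a)$ be the unique minimizer over $C$ of $\|x\|_p^p/p-\langle a,x\rangle$. Thus $x=T(a)$ if and only if $h=a-J(x)$ is normal at $x$, that is, satisfies (3).

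If $a,\alpha,\beta$ commute, functional calculus gives
$$T(a)=\alpha\vee(\operatorname{sign}(a)|a|^{q-1})\wedge\beta,\tag{16}$$
because $(h_-,h_+)$ splits $h$ at the point on the right. In general, $T$ takes the place of this truncation.

We first show that the normals of Theorem 3.1(b) occur in strictly feasible minimum norm problems.

**Lemma 6.1.** Let $h\in L^q$, and suppose that $hR=0$ for a nonzero projection $R$ commuting with $e$. There is an $x_0\in C$ with the following property. With $\phi=J(x_0)+h$, problem (2) under the single constraint $\langle\phi,x\rangle=\langle\phi,x_0\rangle$ is strictly feasible, has solution $x_0$, and has no multiplier pair other than a splitting of $h$.

**Proof.** We have $HR=0$. For $0<s<1$, put
$$u=1_{(0,\infty)}(H)+sR,\qquad x_0=\alpha+e^{1/2}ue^{1/2}.$$
By (3), $h$ is normal at $x_0$. Hence $x_0=T(\phi)$, and $x_0$ solves the problem.

Since $x_0R=\alpha R+seR$, we can choose $s$ so that $x_0R\ne0$. The elements $x_0$ and $J(x_0)$ have the same support, so
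$$\phi R=J(x_0)R\ne0.$$

Every normal $y$ at $x_0$ satisfies $yR=0$. Indeed, $uR=sR$, so (3) shows that both parts of $e^{1/2}ye^{1/2}$ annihilate $R$, and we can cancel $e^{1/2}$.

It follows that neither $\phi$ nor $-\phi$ is normal at $x_0$. So there are $x_\pm\in C$ with
$$\langle\phi,x_-\rangle<\langle\phi,x_0\rangle<\langle\phi,x_+\rangle.$$
A suitable convex combination of $x_-$, $x_+$, and $(\alpha+\beta)/2$, with positive weight on the last, satisfies (CQ).

Finally, a multiplier pair splits $\lambda\phi-J(x_0)$ for some real $\lambda$. This element is normal by Lemma 2.2. Hence $(\lambda-1)J(x_0)R=0$, and $\lambda=1$. □

We can now state the main result.

**Theorem 6.1.** Let $\mathcal M$ be semifinite, let $1<p<\infty$, and let $\alpha<\beta$ belong to $L^p$.

(a) If (2) is strictly feasible, its solution is the unique feasible point of the form $x_0=T(a)$ with $a\in\Phi$. If also $\tau(1)<\infty$, then (15), with $h=a-J(x_0)$, is a multiplier pair.

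(b) The following statements are equivalent:

&nbsp;&nbsp;(i) $\kappa<\infty$;

&nbsp;&nbsp;(ii) every strictly feasible problem (2) on $[\alpha,\beta]$ has a Lagrange multiplier in $L^q$;

&nbsp;&nbsp;(iii) every such problem with $n=1$ has a Lagrange multiplier in $L^q$.

When they hold, the multiplier can be chosen so that
$$\|z_1+z_2\|_q\le\Big(\frac{\kappa^{q/2}+\kappa^{-q/2}}2\Big)^{1/q}\|a-J(x_0)\|_q.$$

**Proof.** A unique solution exists by reflexivity and strict convexity. It has the form $T(a)$ by Lemma 4.1. Conversely, a feasible $T(a)$ is optimal, since $\langle a,\cdot\rangle$ is constant on the feasible set. The rest of (a) is Theorem 5.1(a).

Theorem 5.1(b) gives (i) $\Rightarrow$ (ii) and the estimate, and (ii) $\Rightarrow$ (iii) is immediate. If $\kappa=\infty$, apply Lemma 6.1 to the element of Theorem 3.1(b). The resulting problem violates (iii). □

In problem (1), the $\phi_i$ are bounded, so a condition weaker than $\kappa<\infty$ suffices. They are also prescribed, so Lemma 6.1 no longer proves necessity. We need a lower bound that holds on an open set of matrices. In the next lemma, $\mathcal M$ is the algebra of $m\times m$ matrices and $\|\cdot\|$ is the operator norm.

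**Lemma 6.2.** Let $\alpha^\circ\le\beta^\circ$ be Hermitian matrices such that $e^\circ=\beta^\circ-\alpha^\circ$ is singular and has rank at least $m/2$. There are a Hermitian matrix $a^\circ$ and a $\delta>0$ with the following property. If $\alpha<\beta$, and $a,\alpha,\beta$ are within $\delta$ of $a^\circ,\alpha^\circ,\beta^\circ$, then $h=a-J(T(a))$ satisfies
$$\|z(h)\|\ge\delta\,\lambda_{\min}(e)^{-1/2}.$$

**Proof.** The definition of $T$ makes sense for all $\alpha\le\beta$. By (F3), the compact set $[\alpha,\beta]$ depends continuously on its endpoints. Since the minimizer is unique, $T$ is continuous in $(a,\alpha,\beta)$.

By the rank hypothesis, there is a matrix $w$ that maps $\ker e^\circ$ isometrically into $\operatorname{ran}e^\circ$ and vanishes on $\operatorname{ran}e^\circ$. Put
$$h^\circ=w+w^*,\qquad x^\circ=(\alpha^\circ+\beta^\circ)/2,\qquad a^\circ=J(x^\circ)+h^\circ.$$
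Since $(e^\circ)^{1/2}h^\circ(e^\circ)^{1/2}=0$, the functional $h^\circ$ is constant on $[\alpha^\circ,\beta^\circ]$. So $T(a^\circ)=x^\circ$ for these bounds.

Now let $(a,\alpha,\beta)\to(a^\circ,\alpha^\circ,\beta^\circ)$ with $\alpha<\beta$. Write $x=T(a)$, $z=z(h)$, and $U=2u-1$. Then $x\to x^\circ$ and $h\to h^\circ$. Let $P$ be the spectral projection of $e$ for its $\operatorname{rank}e^\circ$ largest eigenvalues, and let $Q=1-P$. Then $Q$ tends to the projection onto $\ker e^\circ$, and $Qe^{1/2}\to0$.

We have $e^{1/2}Ue^{1/2}=2x-\alpha-\beta\to0$. Since $e$ stays bounded below on $\operatorname{ran}P$, it follows that $PUP\to0$. By (6),
$$Pe^{1/2}z=PUPe^{1/2}h+PUQe^{1/2}h\to0.\tag{17}$$

Let $\sigma^2$, with $\sigma>0$, be the least positive eigenvalue of $e^\circ$. By (6) again, uniformly over unit vectors $\xi\in\operatorname{ran}Q$,
$$|e^{1/2}z\xi|=|e^{1/2}h\xi|=|(e^\circ)^{1/2}w\xi|+o(1)\ge\sigma+o(1).$$
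In view of (17), the square matrix $Qe^{1/2}zQ$ on $\operatorname{ran}Q$ eventually has all its singular values at least $\sigma/2$. So does its adjoint $Qze^{1/2}Q$. Applying the adjoint to a unit eigenvector for $\lambda_{\min}(e)$ gives
$$\lambda_{\min}(e)^{1/2}\|z\|\ge\sigma/2.$$
This proves the lemma for small $\delta$. □

On the torus $\mathbb T^d$, let $\mathcal P_L$ be the real space of Hermitian-valued trigonometric polynomials of degree at most $L$. *Covariance data of order $L$* are constraints in which the $\phi_i$ form a basis of $\mathcal P_L$.

**Theorem 6.2.** Let $\alpha<\beta$ be bounded measurable Hermitian $m\times m$ matrix functions on a finite measure space $K$, and let $1\le r<\infty$. Consider the condition
$$\int_K\kappa(t)^{r/2}\,dt<\infty.\tag{18}$$

(a) Condition (18) holds if and only if every strictly feasible problem (2) with bounded $\phi_i$ has a multiplier pair in $L^r$.

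(b) Let $K=\mathbb T^d$ with Lebesgue measure. Suppose that, for some $c>0$, at least $m/2$ eigenvalues of $e(t)$ are at least $c$, for almost every $t$. If (18) fails, then, for all large $L$, there is a nonempty open set of strictly feasible covariance data of order $L$ with no multiplier pair in $L^r$.

**Proof.** Conditions (3) and (4) are pointwise in $t$. Hence $T$ and the splittings can be computed pointwise.

(a) If the $\phi_i$ are bounded, so is $h=a-J(x_0)$. Lemma 3.1, applied at each $t$, gives $z_1+z_2\le\kappa(t)^{1/2}|h|$. So (18) is sufficient.

Suppose that (18) fails. Choose $k\ge1$ so that $E=\{t:\kappa(t)\le k\}$ has positive measure. Off $E$, choose measurable unit eigenvectors $v(t),w(t)$ for the largest and least eigenvalues of $e(t)$, and put $h=vw^*+wv^*$. On $E$, put $h=0$.

By (8), $\|z(h)(t)\|=\kappa(t)^{1/2}$ off $E$, so $z(h)\notin L^r$. Lemma 6.1 with $R=1_E$ gives the required problem, and its $\phi$ is bounded.

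(b) Let $B$ bound $\|\alpha(t)\|$ and $\|\beta(t)\|$. Consider the pairs $\alpha^\circ\le\beta^\circ$ of norm at most $B$ whose difference has at least $m/2$ eigenvalues at least $c$. They form a compact set, and so do those among them with singular difference. Cover the latter by finitely many of the open neighborhoods from Lemma 6.2. On the remaining compact set, the condition number is bounded.

Since (18) fails, one of these neighborhoods, with associated $a^\circ$ and $\delta$, has the following property. The set $G$ of all $t$ for which $(\alpha(t),\beta(t))$ lies in it satisfies
$$\int_G\lambda_{\min}(e(t))^{-r/2}\,dt=\infty.$$
The integral still diverges over $G\cap K_1$, where $K_1$ is one of two closed halves of the torus. Let $K_2$ be a closed box of positive measure disjoint from $K_1$.

For almost every $t$, the Hermitian matrices $y$ with $\alpha(t)<J^{-1}(y)<\beta(t)$ form a nonempty open set. Using a countable base, we find one open ball $\mathcal B$ contained in this set for all $t$ in some $E\subseteq K_2$ of positive measure. Put
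$$\mathcal O=\{a\in\mathcal P_L:\ \|a(t)-a^\circ\|<\delta\text{ on }K_1,\ a(t)\in\mathcal B\text{ on }K_2\}.$$
This set is open. By the Weierstrass theorem, it is nonempty for all large $L$.

Let $a\in\mathcal O$, $x_0=T(a)$, and $b=Ax_0$, so that $x_0$ solves (2). On $E$, we have $\alpha<x_0=J^{-1}(a)<\beta$. By Theorem 2.1, applied pointwise, every normal at $x_0$ vanishes on $E$. A trigonometric polynomial that vanishes on $E$ is zero. This has two consequences.

First, no nonzero element of $\mathcal P_L$ is normal at $x_0$, so $b\in\operatorname{int}A(C)$. Hence, for small $s>0$, we can write
$$b=(1-s)Ay+sA\big((\alpha+\beta)/2\big),\qquad y\in C.$$
Thus $b$ is strictly feasible.

Second, $a$ is the only element $a'$ of $\mathcal P_L$ for which $a'-J(x_0)$ is normal at $x_0$. The multiplier pair is therefore unique. By Lemma 6.2, applied on $G\cap K_1$, it is not in $L^r$.

Finally, $a\mapsto AT(a)$ is continuous on $\mathcal O$ by dominated convergence. It is injective, because $b$ determines $x_0$, which determines $a$. Its image is open by invariance of domain. □

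We make no claim about (b) without the eigenvalue hypothesis. We close with some special cases.

*Minimum Energy Estimation.* Let $p=2$, with bounds as in Theorem 6.2(b). Then $\kappa(t)$ is comparable to $\operatorname{tr}e(t)^{-1}$. So (1) has Lagrange multipliers in $L^2$ for all strictly feasible data of all orders if and only if
$$\int\operatorname{tr}\big((\beta-\alpha)^{-1}\big)\,dt<\infty.$$
This is the condition for a process with density $\beta-\alpha$ to be minimal of full rank (Ref. 21).

*A Spectral Zero in One Channel.* Take $m=2$, $\alpha=0$, and $\beta=\operatorname{diag}(1,1-\cos t)$. Then $\kappa(t)^{1/2}$ is of order $1/|t|$ near zero. For every $1<p<\infty$ and all large $L$, a nonempty open set of strictly feasible data has no multiplier pair even in $L^1$.

*Schatten Classes.* In a factor, $\kappa=\|e\|\,\|e^{-1}\|$. In the Schatten class of an infinite-dimensional separable Hilbert space, $e$ is compact, so $\kappa=\infty$ for every strip. Thus every strip carries a strictly feasible problem without a Lagrange multiplier. The description $x_0=T(a)$ and Theorem 5.1(c) still apply.

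*Extended-Valued Bounds.* Let $\mathcal M$ be a countable direct sum of central summands. On each, impose two bounds $\alpha_j<\beta_j$, one bound, or none, each bound lying in the $L^p$ space of that summand. Let $\kappa$ be the supremum of the condition numbers of the two-sided summands, or $1$ if there are none.

An element is normal exactly when it is normal on each summand. With only a lower bound, normality means $h\le0$ and $h(x-\alpha_j)=0$. Such an $h$ vanishes if $x>\alpha_j$, and it always splits as $(-h,0)$. An upper bound is treated symmetrically, and with no bound $h=0$.

Lemma 4.1 therefore holds with the same proof. So do Theorem 6.1(a), the implication (i) $\Rightarrow$ (ii), and the estimate, where absent bounds receive the multiplier zero. Any extended-valued measurable scalar bounds $\alpha<\beta$ on a finite measure space are of this kind, with $\kappa=1$. By (16), Theorem 6.1 of Ref. 1 is recovered in full.
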